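\documentclass[10pt]{article}
\usepackage{geometry,parskip,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hl}{h_{\mathrm{LMC}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Temperature of Kinetic Langevin Monte Carlo\\ Bounds Its Bias for Every Convex Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
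Kinetic Langevin Monte Carlo (KLMC) produces, along with each position, a momentum whose correct law is a known Gaussian.
Practitioners compare its variance, the kinetic temperature, with the nominal value, although for some discretizations the two agree exactly while the positions are arbitrarily biased.
We show that this cannot happen under the stochastic exponential Euler discretization.
For every convex potential on $\R^d$, step size $h$, friction $\gamma$ and inverse mass $\eta$, a stationary law $\pi_h$ with finite second moment and the target $\pi$ satisfy
\[
\KL(\pi_h\,\|\,\pi)\le(6+h\gamma/2)\big(\E_{\pi_h}\norm{V}^2/\eta-d\big).
\]
No smoothness, strong convexity or step size restriction is needed, and minibatch subgradients are allowed.
Neither the coefficient of $h\gamma$ nor the linear dependence on the temperature can be improved.
A finite-time version gives a complexity guarantee for nonsmooth convex potentials at every friction.
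For the OBABO discretization and stochastic gradient Hamiltonian Monte Carlo, we prove that the configurational temperature bounds the position bias, with the optimal constant one.
\end{abstract}

\tableofcontents

\section{Introduction}
Let $U:\R^d\to\R$ be a convex potential and let $\pi^X\propto\mathrm{e}^{-U}$.
The kinetic Langevin dynamics with friction $\gamma>0$ and inverse mass $\eta>0$,
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=V_t\,\mathrm{d}t,\qquad
\mathrm{d}V_t=-\eta\nabla U(X_t)\,\mathrm{d}t-\gamma V_t\,\mathrm{d}t+\sqrt{2\gamma\eta}\,\mathrm{d}B_t,
\end{equation}
preserve $\pi\triangleq\pi^X\otimes\mathrm{N}(0,\eta\mathrm{I}_d)$.
Kinetic Langevin Monte Carlo (KLMC) discretizes \eqref{eq:sde} with a step size $h$, at the price of a stationary law $\pi_h$ that differs from $\pi$.

The stochastic exponential Euler scheme, or exponential integrator, freezes the gradient during each step and solves the remaining equation exactly.
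For $\alpha$-strongly convex and $\beta$-smooth potentials, its error has been bounded in Wasserstein distance \cite{CCBJ18,DRD20} and in Kullback--Leibler (KL) divergence \cite{ACZ25,ZDLG26}.
Kim, Gruffaz, Park and Durmus \cite{KGPD25} extended the Wasserstein analysis to the overdamped limit, where $h\gamma\to\infty$ with $h\eta/\gamma$ fixed and the scheme becomes Langevin Monte Carlo (LMC).
These bounds are stated in terms of global constants of $U$, which are seldom known and need not be finite.

The analysis in \cite{KGPD25} separates the error of the position from that of the momentum.
Only the second is observable, because only the momentum has a target law whose moments are known.
The simplest such observable is the \emph{excess kinetic temperature} of a law $\rho$ on $\R^{2d}$,
\[
\Theta(\rho)\triangleq\E_\rho\norm{V}^2/\eta-d .
\]
We ask whether this one number controls the entire bias, including that of the position.

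For a general discretization it does not.
Take the OBABO splitting with $\eta=1$, $U(x)=x^2/2$ and $h<2$.
Its stationary law is $\mathrm{N}(0,(1-h^2/4)^{-1})\otimes\mathrm{N}(0,1)$; see \cite[\S4]{RCS24}.
The momentum is exact, yet the KL bias diverges as $h\to2$.

Temperatures are nevertheless monitored in molecular dynamics \cite{LM15}, and are used in Bayesian computation both as diagnostics \cite{WRV20} and for tuning \cite{RS26}.
Related diagnostics use the energy error of the integrator.
Its mean estimates the KL bias under a near-equilibrium approximation \cite{SCC13,FSC18}, and its variance provably bounds the bias for Gaussian targets \cite{RCS24}.
Rigorous computable bounds for more general targets use a rich class of test functions \cite{GM15} or a second, asymptotically exact chain \cite{BM24}.
We know of no earlier bound on the bias of a kinetic sampler in terms of a temperature.

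This work establishes the following.
\begin{itemize}
\item Section~\ref{sec:bias}: For the exponential integrator, $\KL(\pi_h\|\pi)\le(6+h\gamma/2)\,\Theta(\pi_h)$ for all convex potentials and all parameters, even with stochastic subgradients (Theorem~\ref{thm:main}).
The best possible factor is $h\gamma/2+\mathrm{O}(1)$, and $\Theta$ cannot be replaced by a higher power of itself (Proposition~\ref{prop:sharp}).
\item Section~\ref{sec:complexity}: A similar inequality holds for a chain stopped at a random finite time (Theorem~\ref{thm:finite}).
It implies that unmodified KLMC reaches KL accuracy $\epsilon$ on Lipschitz convex potentials in $\mathrm{O}(\epsilon^{-2})$ expected steps, at any friction.
\item Section~\ref{sec:virial}: For OBABO and stochastic gradient Hamiltonian Monte Carlo (SGHMC), the KL bias of the position is at most $\E\inner{X}{\nabla U(X)}-d$, and the constant is optimal (Theorem~\ref{thm:virial}).
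\end{itemize}

Our method carries the convex analysis of LMC by Durmus, Majewski and Miasojedow \cite{DMM19} over to KLMC, an extension left open in \cite[\S3.2]{KGPD25}.
It borrows two further ideas.
One is the pairing of the momentum with the optimal transport displacement, which Lu \cite{Lu26} introduced for the continuous dynamics with smooth potentials.
The other is the view of discretization error as work done on the system \cite{SCC13}.
The new step is a pair of one-step inequalities, Lemmas~\ref{lem:momentum} and~\ref{lem:position}, that never compare the chain with the diffusion and therefore need no regularity of $\nabla U$.
Section~\ref{sec:discussion} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}

\paragraph{Notation}
We write $\mathcal{P}_2$ for the probability laws with finite second moment, $\mathrm{W}_2$ for the Wasserstein-2 distance, and $\rho^X$ for the position marginal of $\rho$.
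Differential entropy is $\Ent(\cdot)$, conditional entropy is $\Ent(\cdot\mid\cdot)$, and mutual information is $\mathrm{I}(\cdot\,;\cdot)$.
The entropy of $\mathrm{N}(0,\lambda\mathrm{I}_d)$ is $\Ent_\lambda$, and $t_+=\max\{t,0\}$.

\subsection{Assumptions on the Potential}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The function $\mathrm{e}^{-U}$ is integrable, and $U(x)=\E\,f(x,\omega)$ for a random variable $\omega$, where each $f(\cdot,\omega):\R^d\to\R$ is convex.
We are given a jointly measurable subgradient $g(x,\omega)\in\partial f(x,\omega)$ that is integrable in $\omega$ for each $x$.
\end{assumption}

The mean $\bar g(x)\triangleq\E\,g(x,\omega)$ then belongs to $\partial U(x)$.
Exact gradients and subgradients correspond to $f=U$.
Minibatches of a sum of convex functions and additive gradient noise are also covered.
Being log-concave, $\pi^X$ has a bounded density and finite moments of all orders.

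\subsection{Stochastic Exponential Euler Discretization}
Set
\[
\zeta\triangleq h\gamma,\qquad\delta\triangleq\mathrm{e}^{-\zeta},\qquad m\triangleq1-\delta,\qquad a\triangleq\zeta-m .
\]
Let $(\omega_k)$ be independent copies of $\omega$, and let $g_k\triangleq g(X_k,\omega_k)$.
The chain $Z_k=(X_k,V_k)$, with kernel $K$, is defined by
\begin{equation}\label{eq:klmc}
X_{k+1}=X_k+\frac m\gamma V_k-\frac{\eta a}{\gamma^2}g_k+\frac{\sqrt\eta}{\gamma}\xi^X_{k+1},\qquad
V_{k+1}=\delta V_k-\frac{\eta m}{\gamma}g_k+\sqrt\eta\,\xi^V_{k+1}.
\end{equation}
The vectors $\xi_k=(\xi_k^X,\xi_k^V)$ are independent of each other, of $Z_0$ and of $(\omega_k)$.
They are centered Gaussian with covariance
\[
\begin{bmatrix}2a-m^2&m^2\\ m^2&1-\delta^2\end{bmatrix}\otimes\mathrm{I}_d .
\]
With exact gradients, this is the chain studied in \cite{KGPD25}.

\subsection{Parametrization}\label{sec:param}
Let $\hl\triangleq h\eta/\gamma$, the step size of the LMC chain that arises in the overdamped limit.
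The substitution $(X,V,g)\mapsto(\gamma X/\sqrt\eta,\,V/\sqrt\eta,\,\sqrt\eta\,g/\gamma)$ preserves Assumption~\ref{ass}, KL divergences and $\Theta$.
It turns \eqref{eq:klmc} into
\begin{equation}\label{eq:unit}
X_{k+1}=X_k+mV_k-ag_k+\xi^X_{k+1},\qquad V_{k+1}=\delta V_k-mg_k+\xi^V_{k+1}.
\end{equation}
Our statements are invariant under this substitution.
The proofs therefore take $\gamma=\eta=1$ and $h=\hl=\zeta$.

\section{Main Results}

\subsection{Asymptotic Bias}\label{sec:bias}

Our first result says that the exponential integrator always runs hot, and that the excess bounds its bias from both sides.

\begin{theorem}\label{thm:main}
Let $h,\gamma,\eta>0$ be arbitrary, let $\pi_h\in\mathcal{P}_2$ be stationary for $K$, and write $\Theta=\Theta(\pi_h)$.
Then $\Theta>0$ and
\[
\frac12\Big(\Theta-d\log\Big(1+\frac\Theta d\Big)\Big)\quad\le\quad\KL(\pi_h\,\|\,\pi)\quad\le\quad\Big(6+\frac{h\gamma}2\Big)\Theta .
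\]
\end{theorem}
\textit{Proof.} See Section~\ref{sec:proof_bias}. \qed

Thus, when $h\gamma$ is bounded, the bias per coordinate $\KL/d$ is small if and only if the relative temperature error $\Theta/d$ is small.
This equivalence is uniform over dimensions, convex potentials and gradient noise.
The bound also survives the overdamped limit, because the proof shows that $h\gamma\,\Theta\le\hl\,\E\norm{g_0}^2$ at stationarity.

The upper bound has the correct form in two respects.

\begin{proposition}\label{prop:sharp}
Fix $h,\gamma,\eta>0$, let $d=1$, and use exact subgradients.
For each potential below, $K$ has a unique stationary law, and it lies in $\mathcal{P}_2$.
\begin{enumerate}
\item[(i)] If $U(x)=M|x|$, then $\liminf_{M\to\infty}\KL(\pi_h\|\pi)/\Theta\ge\frac12\max\{1,h\gamma-1\}$.
\item[(ii)] If $U(x)=\max\{x,-\epsilon x\}$ and $\epsilon\downarrow0$, then $\Theta\to0$ and $\liminf\KL(\pi_h\|\pi)/\Theta>0$.
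\end{enumerate}
\end{proposition}
\textit{Proof.} See Section~\ref{sec:proof_sharp}. \qed

For a fixed Gaussian target, on the other hand, $\Theta$ is of order $h$ while the KL bias is of order $h^2$.
The correct order is recovered by subtracting the heating that the local curvature predicts.

\begin{proposition}\label{prop:calibrated}
In the setting of Theorem~\ref{thm:main}, suppose each $f(\cdot,\omega)$ is $C^2$.
For $Z_0\sim\pi_h$, let $J\triangleq\E\log\det\big(\mathrm{I}_d+\eta a\gamma^{-2}\nabla^2f(X_0,\omega_0)\big)$.
Then $J\le h\gamma\,\Theta$ and
\[
\KL(\pi_h\,\|\,\pi)\quad\le\quad\frac32\,h\gamma\,\Theta+6\Big(\Theta-\frac{J}{h\gamma}\Big).
\]
For a Gaussian target with exact gradients and fixed $\gamma,\eta$, both sides are of exact order $h^2$ as $h\to0$.
\end{proposition}
\textit{Proof.} See Section~\ref{sec:proof_bias}. \qed

The same argument gives bounds of the conventional kind.

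\begin{corollary}\label{cor:apriori}
In the setting of Theorem~\ref{thm:main}, let $Z_0\sim\pi_h$.
\begin{enumerate}
\item[(i)] $\KL(\pi_h\|\pi)\le6\,\hl\,\E\norm{g_0}^2$.
\item[(ii)] If $\nabla U$ is $\beta$-Lipschitz, $\E\norm{g_0-\nabla U(X_0)}^2\le\varsigma^2$ and $\beta\hl<2$, then
\[
\KL(\pi_h\,\|\,\pi)\le\frac{5\,\hl\,(\beta d+\varsigma^2)}{1-\beta\hl/2}.
\]
\end{enumerate}
\end{corollary}
\textit{Proof.} See Section~\ref{sec:proof_bias}. \qed

For Lipschitz potentials with exact subgradients, (i) is free of the dimension.
Suppose instead that $U$ is $\alpha$-strongly convex and $\beta$-smooth, the gradients are exact, and $\beta\hl\le1$.
Then (ii) and Talagrand's inequality give $\mathrm{W}_2(\pi_h^X,\pi^X)\le(20\,\kappa\,d\,\hl)^{1/2}$ with $\kappa=\beta/\alpha$.
This is the improvement from $\kappa$ to $\kappa^{1/2}$ raised in \cite[\S3.2]{KGPD25}.
It holds at every friction, whereas the bias bounds there require $\gamma^2>8\beta\eta$.
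We do not claim that (ii) is sharp in the step size; for LMC, a Wasserstein bound linear in $\hl$ is known \cite{PW26}.

\subsection{Sampling Complexity}\label{sec:complexity}

The next result needs neither stationarity nor the existence of $\pi_h$.
Draw $X_0$ from a law $\rho_0\in\mathcal{P}_2$ with a bounded density, and draw $V_0\sim\mathrm{N}(0,\eta\mathrm{I}_d)$ independently.
Stop the chain at an independent time $N$ that is geometric on $\{1,2,\dots\}$ with mean $n$, and let $\nu_n$ be the law of $Z_N$.
Write $\cF_0\triangleq\KL(\rho_0\|\pi^X)$, $W_0\triangleq\mathrm{W}_2(\rho_0,\pi^X)$ and $L\triangleq2+6/(h\gamma)$.

\begin{theorem}\label{thm:finite}
For all $h,\gamma,\eta>0$ and $n\ge4L$,
\[
\KL(\nu_n\,\|\,\pi)\le\min\Big\{(13+5h\gamma)\,\Theta(\nu_n)_+,\ 12\,\hl\,\E\norm{g_{N-1}}^2\Big\}
+\frac{2W_0^2}{n\,\hl}+\frac{2L(\cF_0+2d)}{n}.
\]
\end{theorem}
\textit{Proof.} See Section~\ref{sec:proof_finite}. \qed

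Requiring each of the three terms to be at most $\epsilon/3$ gives a complexity bound.

\begin{corollary}\label{cor:complexity}
Suppose $\E\norm{g(x,\omega)}^2\le M^2$ for all $x$, and let $\epsilon\in(0,1]$.
For any $\gamma,\eta>0$, choose $h$ so that $\hl=\epsilon/(36M^2)$.
Then $\KL(\nu_n\|\pi)\le\epsilon$ whenever
\[
n\ge\max\Big\{\frac{216\,M^2W_0^2}{\epsilon^2},\ \frac{6L(\cF_0+2d)}{\epsilon}\Big\}.
\]
\end{corollary}

Up to a constant, the first term is the complexity of the overdamped stochastic subgradient algorithm in \cite{DMM19}.
The guarantees we know for kinetic schemes without a Lipschitz gradient either modify the algorithm, by taming \cite{JLS24} or by anchoring it to a smooth potential \cite{FNZ26}, or assume that the stochastic gradient is Lipschitz on average \cite{LNZ24}.
Corollary~\ref{cor:complexity} needs none of these.

\subsection{Other Discretizations}\label{sec:virial}

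The kinetic temperature fails for OBABO, but a different temperature works.
For $\delta\in[0,1)$, $\ell>0$ and independent standard Gaussian vectors $(B_k)$, consider the Markov chain on pairs $(X_{k-1},X_k)$ given by
\begin{equation}\label{eq:hb}
X_{k+1}=X_k+\delta(X_k-X_{k-1})-\tfrac12(1+\delta)\ell^2g_k+\ell\sqrt{1-\delta^2}\,B_{k+1}.
\end{equation}
The positions of OBABO obey \eqref{eq:hb} with $\delta=\mathrm{e}^{-h\gamma}$ and $\ell^2=\eta h^2$, provided the two half-kicks at $X_k$ share one gradient.
The recursion is also the momentum form of SGHMC without noise correction \cite{CFG14}.

\begin{theorem}\label{thm:virial}
Every stationary version of the chain \eqref{eq:hb} with finite second moments satisfies
\[
\KL\big(\mathrm{Law}(X_0)\,\|\,\pi^X\big)\quad\le\quad\E\inner{X_0}{\bar g(X_0)}-d .
\]
For each $\delta$ and $\ell$, the statement becomes false if the right-hand side is multiplied by a constant smaller than one.
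\end{theorem}
\textit{Proof.} See Sections~\ref{sec:proof_virial} and~\ref{sec:proof_sharp}. \qed

The right-hand side is $d$ times the excess of the configurational temperature used in \cite{WRV20}.
For $\delta=0$ the chain is LMC, and the inequality follows from the arguments of \cite{DMM19}.
The theorem shows that momentum costs nothing, even as $\delta\to1$.

\section{Discussions}\label{sec:discussion}
One moment cannot identify a distribution, so the results above rest on a property of the algorithms.
On a convex potential, freezing the gradient and subsampling it can only add energy on average.
Errors made in different directions or regions therefore cannot cancel, and their total shows up in the temperature.
This suggests a practical rule: reduce the step size, or enlarge the minibatch, until the temperature is acceptable.

The bounds concern expectations, and the Monte Carlo error in estimating them is a separate matter.
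For large $h\gamma$, the excess $\Theta$ is small compared with the fluctuations of $\norm{V}^2/\eta$, and the gradient form in Corollary~\ref{cor:apriori}(i) is more convenient.
We have not determined the best constant in Theorem~\ref{thm:main} as $h\gamma\to0$, and we verify the order of Proposition~\ref{prop:calibrated} only for Gaussians.
Convexity enters all three one-step lemmas, so our results do not justify temperature diagnostics on multimodal targets.
Finally, it would be useful to know whether a single observable bounds the bias of BAOAB, whose positions do not satisfy \eqref{eq:hb}.

\section{Proofs}\label{sec:proofs}

We work with the normalized chain \eqref{eq:unit}.

\subsection{Auxiliary Results}

\subsubsection{Constants}
Define
\[
b\triangleq m-\zeta\delta,\qquad c\triangleq\frac m{1+\delta}=\tanh\frac\zeta2,\qquad\sigma\triangleq\zeta-2c,\qquad r\triangleq m^2-2\delta a=2\delta(\sinh\zeta-\zeta).
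\]
Direct substitution gives
\begin{equation}\label{eq:ids}
a+b=\zeta m,\qquad b=r+\delta a,\qquad r+2\zeta\delta=1-\delta^2,\qquad\sigma=a-cm .
\end{equation}
All of $a,b,c,\sigma,r$ are positive. We also need
\begin{equation}\label{eq:ineqs}
(2+\zeta)m\le2\zeta,\qquad cr\le a^2,\qquad\frac{\delta^2}{1-\delta^2}+\frac{c^2}{2\sigma}\le\frac2\zeta .
\end{equation}
The first inequality restates $\sigma\ge0$, and it implies $Lm\le6$.
For the second, $a\ge cm$ gives $cr\le cm(m-2\delta c)=c^2m^2\le a^2$.
For the third, $\delta^2/(1-\delta^2)\le1/(2\zeta)$, while
\[
\frac\zeta2=\sum_{j\ge0}\frac{c^{2j+1}}{2j+1}\ge\sum_{j\ge0}\frac{c^{2j+1}}{3^j}=\frac{3c}{3-c^2}
\]
rearranges to $c^2/(2\sigma)\le3/(2\zeta)$.

\subsubsection{Entropy and Transport Inequalities}
We use the following standard facts for random vectors with finite second moments.
\begin{enumerate}
\item[(F1)] \emph{Entropy power inequality} \cite{Lie78}.
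For independent $Y,Y'$ with densities and $t\in[0,1]$, we have $\Ent(\sqrt t\,Y+\sqrt{1-t}\,Y')\ge t\,\Ent(Y)+(1-t)\Ent(Y')$.
\item[(F2)] \emph{Gaussian log-Sobolev inequality} \cite{Gro75}.
If $Y$ has a smooth positive density $p$, then $\KL(p\,\|\,\mathrm{N}(0,\mathrm{I}_d))\le\frac12\E\norm{\nabla\log p(Y)+Y}^2$.
\item[(F3)] \emph{Displacement convexity} \cite[\S10.1.1, \S10.4]{AGS08}.
Let $Y$ have a density $p$ with finite Fisher information, and let $T$ be the optimal transport map from $p$ to a law with finite entropy.
Then $\E\inner{\nabla\log p(Y)}{T(Y)-Y}\le\Ent(Y)-\Ent(T(Y))$.
\item[(F4)] If $T$ is monotone and $Y'$ is an independent copy of $Y$, then
\[
\E\inner{Y-\E Y}{T(Y)}=\tfrac12\E\inner{Y-Y'}{T(Y)-T(Y')}\ge0 .
\]
This applies to $\bar g$ and, by Brenier's theorem, to optimal transport maps.
\end{enumerate}
The last tool says that a coupling with little mutual information cannot be close to optimal.
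It is a known consequence of the dynamical formulation of entropic optimal transport.

\begin{lemma}\label{lem:eot}
Let $X,Y$ have bounded densities, finite second moments and $\mathrm{I}(X;Y)<\infty$.
Then, for every $\lambda>0$,
\[
\mathrm{W}_2^2\big(\mathrm{Law}(X),\mathrm{Law}(Y)\big)\le\E\norm{X-Y}^2+\lambda\big(2\,\mathrm{I}(X;Y)+2\Ent_\lambda-d-\Ent(X)-\Ent(Y)\big).
\]
\end{lemma}
\begin{proof}
For compactly supported marginals, \cite[Eq.~(4)]{CRL20} states that the minimum of the right-hand side over couplings equals
\[
\inf\int_0^1\!\!\int\Big(\norm{v_t}^2+\frac{\lambda^2}4\norm{\nabla\log p_t}^2\Big)p_t\,\mathrm{d}x\,\mathrm{d}t ,
\]
where the infimum is over solutions of $\partial_tp_t+\mathrm{div}(p_tv_t)=0$ that join the marginals.
By the Benamou--Brenier formula, this is at least $\mathrm{W}_2^2$.

In general, condition on $\{\norm X,\norm Y\le R\}$ and let $R\to\infty$.
The conditioned laws converge in $\mathrm{W}_2$.
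Their unnormalized joint and marginal densities increase to the original ones, all of which have finite entropy.
Since $|t\log t|\le p+|p\log p|$ for $0\le t\le p$, the three entropies converge by dominated convergence.
\end{proof}

\subsection{One-Step Analysis}\label{sec:onestep}

Let $T_k$ be the optimal transport map from $\mathrm{Law}(X_k)$ to $\pi^X$, and let $\phi_k\triangleq X_k-T_k(X_k)$.
We describe the state at time $k$ by
\begin{align*}
u_k&\triangleq\E U(X_k)-\E_\pi U, & S_k&\triangleq\Ent(X_k)-\Ent(\pi^X), & \Theta_k&\triangleq\E\norm{V_k}^2-d,\\
W_k^2&\triangleq\E\norm{\phi_k}^2, & C_k&\triangleq\E\inner{\phi_k}{V_k}, & \cE_k&\triangleq\KL(\mathrm{Law}(Z_k)\,\|\,\pi).
\end{align*}
Here $C_k$ is the corrector of \cite{Lu26}.
By the chain rule, $\cE_k=\cF_k+\cK_k$, where
\[
\cF_k\triangleq u_k-S_k,\qquad\cK_k\triangleq\tfrac12\Theta_k+\Ent_1-\Ent(V_k\mid X_k)
\]
are the KL divergences of the position and of the momentum given the position.
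We describe the step from $k$ to $k+1$ by
\[
G_k\triangleq\E\norm{g_k}^2,\qquad Q_k\triangleq-\E\inner{g_k}{X_{k+1}-X_k},\qquad D_k\triangleq u_{k+1}-u_k+Q_k .
\]
Thus $Q_k$ is the work of the frozen force, and $D_k$ is the energy created by freezing it.

In this subsection we treat $k=0$ and write $\Delta=X_1-X_0$ and $\xi=\xi_1$.
We assume that $Z_0$ has a finite second moment, that $Z_0$ and $X_0$ have bounded densities, and that $G_0,G_1<\infty$.
The moment and density conditions pass to $Z_1$, whose law is a mixture of translates of a nondegenerate Gaussian.
Since $\min U\le U(x)\le U(0)+\inner{\bar g(x)}x$, all the quantities we use are finite.
From \eqref{eq:unit} and \eqref{eq:ids},
\begin{align}
Q_0&=aG_0-m\,\E\inner{g_0}{V_0},\label{eq:Q}\\
\E\norm\Delta^2&=2ad+m^2\Theta_0+2aQ_0-a^2G_0,\label{eq:Delta}\\
D_0&=\E\big[U(X_1)-U(X_0)-\inner{\bar g(X_0)}\Delta\big]+a\,\E\norm{g_0-\bar g(X_0)}^2\ \ge\ 0,\label{eq:D}\\
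mV_1&=\delta\Delta-bg_0+\frac r{2a-m^2}\,\xi^X+\xi^\perp.\label{eq:V1}
\end{align}
In \eqref{eq:V1} we have projected $m\xi^V-\delta\xi^X$ on $\xi^X$, with which it has covariance $r\mathrm{I}_d$.
The remainder $\xi^\perp$ is centered and independent of $X_1$.

\subsubsection{Energy Balance}

\begin{lemma}\label{lem:energy}
We have $\Theta_1-\delta^2\Theta_0=2\delta Q_0+rG_0$ and
\[
Q_1\le aG_1+\tfrac b2(G_0+G_1)-\delta(u_1-u_0).
\]
\end{lemma}
\begin{proof}
For the identity, expand $\E\norm{V_1}^2$ and use \eqref{eq:Q}.
For the inequality, pair \eqref{eq:V1} with $\bar g(X_1)$.
Convexity gives $\E\inner{\bar g(X_1)}\Delta\ge u_1-u_0$, and (F4), applied conditionally on $(Z_0,\omega_0)$, gives $\E\inner{\bar g(X_1)}{\xi^X}\ge0$.
Hence $m\,\E\inner{g_1}{V_1}\ge\delta(u_1-u_0)-\frac b2(G_0+G_1)$.
Now use \eqref{eq:Q} at time $1$.
\end{proof}

\subsubsection{Error of the Momentum}

Let $J_0\triangleq\E\log\det(\mathrm{I}_d+a\nabla^2f(X_0,\omega_0))$ if every $f(\cdot,\omega)$ is $C^2$, and $J_0\triangleq0$ otherwise.
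In both cases $J_0\ge0$.

\begin{lemma}\label{lem:momentum}
We have $\cE_1+\frac\zeta2\cK_1\le\cE_0+D_0-J_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: reversing the step.}
The vectors $\xi^V$ and $\xi^X-c\,\xi^V$ are independent, with covariances $(1-\delta^2)\mathrm{I}_d$ and $2\sigma\mathrm{I}_d$.
So $\xi$ has density proportional to $\exp(-\frac12\norm y_*^2)$, where
\[
\norm y_*^2\triangleq\frac{\norm{y^V}^2}{1-\delta^2}+\frac{\norm{y^X-cy^V}^2}{2\sigma}.
\]
Let $\hat\xi$ be the noise that would carry $(X_1,-V_1)$ to $(X_0,-V_0)$ under the same frozen gradient $g_0$, that is,
\begin{equation}\label{eq:xihat}
\hat\xi\triangleq(X_0+ag_0-X_1+mV_1,\ -V_0+mg_0+\delta V_1).
\end{equation}
Using $m-c\delta=c$ and $a-cm=\sigma$, we find
\begin{align*}
\xi^V&=V_1-\delta V_0+mg_0, & \xi^X-c\,\xi^V&=\Delta-c(V_0+V_1)+\sigma g_0,\\
\hat\xi^V&=\delta V_1-V_0+mg_0, & \hat\xi^X-c\,\hat\xi^V&=-\Delta+c(V_0+V_1)+\sigma g_0 .
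\end{align*}
These formulas and $m^2=c(1-\delta^2)$ give two pathwise identities:
\begin{align}
\tfrac12\norm{\hat\xi}_*^2-\tfrac12\norm\xi_*^2&=-\inner{g_0}\Delta-\tfrac12\big(\norm{V_1}^2-\norm{V_0}^2\big),\label{eq:balance}\\
\frac{\xi^V}{1-\delta^2}-\frac{c(\xi^X-c\,\xi^V)}{2\sigma}-V_1&=\frac{\delta\,\hat\xi^V}{1-\delta^2}+\frac{c(\hat\xi^X-c\,\hat\xi^V)}{2\sigma}.\label{eq:score}
\end{align}

\emph{Step 2: entropy balance.}
Let $\tilde Z\triangleq(X_0+ag_0,\,V_0-mg_0)$.
For fixed $\omega_0$, the map $Z_0\mapsto\tilde Z$ is a volume-preserving shear in $v$, followed by $x\mapsto x+ag(x,\omega_0)$.
The latter has a $1$-Lipschitz left inverse, the proximal map of $af(\cdot,\omega_0)$.
The composition is therefore injective and does not decrease volume, so $\Ent(\tilde Z\mid\omega_0)\ge\Ent(Z_0)$.
In the $C^2$ case, the change of variables formula shows that the gain is exactly $J_0$.
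Injectivity also gives $\Ent(Z_1\mid\tilde Z,\omega_0)=\Ent(\xi)$.
Consequently,
\[
\Ent(Z_0)+J_0+\Ent(\xi)\le\Ent(\tilde Z,Z_1\mid\omega_0)\le\Ent(\tilde Z,Z_1)=\Ent(Z_1)+\Ent(\hat\xi\mid Z_1).
\]
The last equality holds because, by \eqref{eq:xihat}, $\hat\xi$ is an isometric image of $\tilde Z$ once $Z_1$ is given.
Put $\bar\xi\triangleq\E[\hat\xi\mid Z_1]$.
Bounding the entropy of $\hat\xi-\bar\xi$ by its cross-entropy with the law of $\xi$ yields
\[
\Ent(\hat\xi\mid Z_1)\le\Ent(\hat\xi-\bar\xi)\le\Ent(\xi)+\tfrac12\E\norm{\hat\xi}_*^2-\tfrac12\E\norm{\bar\xi}_*^2-\tfrac12\E\norm\xi_*^2 .
\]
Now $\cE_k$ equals $u_k+\frac12\Theta_k-\Ent(Z_k)$ up to a constant.
The last two displays and \eqref{eq:balance} thus give
\begin{equation}\label{eq:secondlaw}
\cE_1+\tfrac12\E\norm{\bar\xi}_*^2\le\cE_0+D_0-J_0 .
\end{equation}

\emph{Step 3: the dissipated term.}
Let $p$ be the density of $Z_1$.
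Differentiating the Gaussian mixture $p$ shows that the conditional expectation, given $Z_1$, of the left-hand side of \eqref{eq:score} is $-\nabla_v\log p(Z_1)-V_1$.
Apply (F2) conditionally on $X_1$, then Cauchy--Schwarz on the right-hand side of \eqref{eq:score}, and then \eqref{eq:ineqs}:
\[
2\cK_1\le\E\norm{\nabla_v\log p(Z_1)+V_1}^2\le\Big(\frac{\delta^2}{1-\delta^2}+\frac{c^2}{2\sigma}\Big)\E\norm{\bar\xi}_*^2\le\frac2\zeta\,\E\norm{\bar\xi}_*^2 .
\]
Inserting this in \eqref{eq:secondlaw} proves the lemma.
\end{proof}

\subsubsection{Error of the Position}

Define $A_k\triangleq\frac12(W_{k+1}^2-W_k^2)$ and $R_k\triangleq m^2\cK_k+aD_k-\frac12a^2G_k$.

\begin{lemma}\label{lem:position}
We have
\begin{align}
A_0&\le mC_0-a\cF_1+R_0,\label{eq:forward}\\
mC_1&\le\delta\big(A_0+R_0+a(\cF_0-\cF_1)\big)+b(D_0-\cF_1).\label{eq:backward}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: two suboptimal couplings.}
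Conditioning on $\omega_0$ and applying (F1) with $t=m^2/(2a)$ gives
\[
\Ent(X_1\mid X_0)\ge\Ent(mV_0+\xi^X\mid X_0)\ge\Ent_{2a}+\frac{m^2}{2a}\Big(\frac{\Theta_0}2-\cK_0\Big).
\]
For $\{i,j\}=\{0,1\}$, apply Lemma~\ref{lem:eot} to the pair $(X_j,T_i(X_i))$ with $\lambda=2a$.
Its mutual information is at most $\mathrm{I}(X_0;X_1)=\Ent(X_1)-\Ent(X_1\mid X_0)$, and
\[
\E\norm{X_j-T_i(X_i)}^2=W_i^2+2\,\E\inner{\phi_i}{X_j-X_i}+\E\norm\Delta^2 .
\]
When we substitute \eqref{eq:Delta}, the terms in $d$, $\Theta_0$ and $\Ent_{2a}$ cancel.
Since $Q_0=D_0-(u_1-u_0)$, what remains is
\begin{equation}\label{eq:both}
\tfrac12(W_j^2-W_i^2)\le\E\inner{\phi_i}{X_j-X_i}+a(2S_1-S_j)-a(u_1-u_0)+R_0 .
\end{equation}

\emph{Step 2: the case $i=0$.}
Convexity gives $\E\inner{g_0}{\phi_0}=\E\inner{\bar g(X_0)}{\phi_0}\ge u_0$.
Hence $\E\inner{\phi_0}\Delta\le mC_0-au_0$, and \eqref{eq:both} implies \eqref{eq:forward}.

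\emph{Step 3: the case $i=1$.}
We pair \eqref{eq:V1} with $\phi_1$ and bound the three resulting terms.
First, \eqref{eq:both} reads
\[
\E\inner{\phi_1}\Delta\le A_0+R_0+a(\cF_0-\cF_1)+aS_1 .
\]
Second, given $(Z_0,\xi)$, the position $X_1$ deviates from its conditional mean by $-a(g_0-\bar g(X_0))$.
So (F4) gives $\E\inner{g_0-\bar g(X_0)}{T_1(X_1)}\le0$, and by convexity
\[
\E\inner{g_0}{\phi_1}\ge-Q_0+\E\inner{\bar g(X_0)}{X_0-T_1(X_1)}\ge u_0-Q_0=u_1-D_0 .
\]
Third, the density $p$ of $X_1$ satisfies $\E[\xi^X\mid X_1]=-(2a-m^2)\nabla\log p(X_1)$.
In particular its Fisher information is finite, and (F3) gives $\E\inner{\xi^X}{\phi_1}\le(2a-m^2)S_1$.
Combining the three bounds,
\[
mC_1\le\delta\big(A_0+R_0+a(\cF_0-\cF_1)\big)+(\delta a+r)S_1-b(u_1-D_0).
\]
This is \eqref{eq:backward}, because $\delta a+r=b$.
\end{proof}

\subsection{Asymptotic Bias Analysis}\label{sec:proof_bias}

Let $Z_0\sim\pi_h$.
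The hypotheses of Section~\ref{sec:onestep} hold, because $\pi_h=\pi_hK$ is a Gaussian mixture and $mg_0=\delta V_0-V_1+\xi^V$ is square integrable.
No quantity depends on $k$, so we drop the index.
Then $A=0$ and $D=Q$.
Lemma~\ref{lem:energy} and \eqref{eq:D} give
\begin{equation}\label{eq:stat}
0\le Q\le\zeta mG,\qquad\Theta=\frac{2\zeta\delta}{1-\delta^2}\cdot\frac Q\zeta+\frac r{1-\delta^2}\cdot G .
\end{equation}
By \eqref{eq:ids}, this expresses $\Theta$ as a convex combination of $Q/\zeta$ and $G$. Hence
\begin{equation}\label{eq:order}
Q/\zeta\le\Theta\le G .
\end{equation}
Lemma~\ref{lem:momentum}, and the sum of \eqref{eq:forward} and \eqref{eq:backward}, give
\begin{equation}\label{eq:KF}
\cK\le\frac2\zeta(Q-J),\qquad\zeta m\,\cF\le bQ+(1+\delta)\Big(m^2\cK+aQ-\frac{a^2}2G\Big).
\end{equation}
Finally, $Y_k\triangleq X_k+V_k$ satisfies $Y_1=Y_0-\zeta g_0+\xi^X+\xi^V$, where the noise has covariance $2\zeta\mathrm{I}_d$.
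Stationarity of its first two moments gives
\begin{equation}\label{eq:Y}
\E g_0=0,\qquad\E\inner{g_0}{X_0+V_0}=d+\tfrac\zeta2G .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $G=0$, then $\bar g=0$ almost everywhere and $U$ is constant, which Assumption~\ref{ass} excludes.
So $\Theta>0$ by \eqref{eq:stat}.
The lower bound follows from $\cE\ge\cK$ and $\Ent(V_0\mid X_0)\le\Ent(V_0)\le\Ent_{1+\Theta/d}$.

For the upper bound, put $q\triangleq(1-\delta^2)/(2\zeta)$, so that $1-\zeta\le q\le1$.
By \eqref{eq:order} and $a(2\zeta-a)=\zeta^2-m^2$,
\[
bQ+(1+\delta)\Big(aQ-\frac{a^2}2G\Big)\le\Big(b\zeta+\frac{1+\delta}2(\zeta^2-m^2)\Big)\Theta=\zeta m\Big(1-q+\frac\zeta2\Big)\Theta .
\]
Thus \eqref{eq:KF} gives $\cF\le(1-q+\zeta/2)\Theta+2q\cK$ and $0\le\cK\le2(\Theta-J/\zeta)$. Therefore
\begin{equation}\label{eq:master}
\cE\le\Big(1-q+\frac\zeta2\Big)\Theta+(2+4q)\Big(\Theta-\frac J\zeta\Big)\le\Big(3+3q+\frac\zeta2\Big)\Theta ,
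\end{equation}
and $q\le1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apriori}]
Since $a+b=\zeta m\ge m^2$, \eqref{eq:KF} gives $\cF\le2Q+2\cK$ and hence $\cE\le LQ$.
Part (i) follows from $Q\le\zeta mG$ and $Lm\le6$.

For (ii), \eqref{eq:stat} and $cr\le a^2$ give
\[
m^2\Theta-a^2G=(m^2-a^2)\frac Q\zeta+(cr-a^2)\Big(G-\frac Q\zeta\Big)\le(m-a)Q .
\]
So $\E\norm\Delta^2\le2ad+\zeta Q$ by \eqref{eq:Delta}.
On the other hand, \eqref{eq:D} gives $Q\le\frac\beta2\E\norm\Delta^2+a\varsigma^2$. Together,
\begin{equation}\label{eq:Qsmooth}
Q\le\frac{a(\beta d+\varsigma^2)}{1-\beta\zeta/2}.
\end{equation}
Finally, $La\le5\zeta$ because $a\le\min\{\zeta,\zeta^2/2\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:calibrated}]
We showed above that $J\le\zeta\Theta$.
The bound follows from the first inequality in \eqref{eq:master} and $1-\zeta\le q\le1$.

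For a Gaussian target, all quantities add over the eigendirections, so let $d=1$ and $U(x)=\beta x^2/2$.
For small $\zeta$, the linear recursion \eqref{eq:unit} is stable and $\pi_h$ exists.
By \eqref{eq:Y} and \eqref{eq:Q},
\[
G/\beta=\E[g_0X_0]=1+\tfrac\zeta2G+(Q-aG)/m\le1+Q/m,
\]
where we used $\zeta m\le2a$, which is the first inequality in \eqref{eq:ineqs}.
By \eqref{eq:Qsmooth}, $Q\le a\beta+\mathrm{O}(\zeta^3)$, and so $G=\mathrm{O}(1)$.
Since $r=\mathrm{O}(\zeta^3)$, \eqref{eq:stat} gives $\zeta\Theta\le a\beta+\mathrm{O}(\zeta^3)$.
Also $\zeta\Theta\ge J=\log(1+a\beta)=a\beta+\mathrm{O}(\zeta^4)$.
Hence $\Theta\sim\beta\zeta/2$ and $\Theta-J/\zeta=\mathrm{O}(\zeta^2)$.
The right-hand side of the bound is therefore $\mathrm{O}(\zeta^2)$, while Theorem~\ref{thm:main} gives $\cE\ge(1+\mathrm{o}(1))\Theta^2/4$.
\end{proof}

\subsection{Complexity Analysis (Proof of Theorem~\ref{thm:finite})}\label{sec:proof_finite}

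Let $\theta\triangleq1-1/n$.
Since $n\ge8+24/\zeta\ge8/m$, we have
\begin{equation}\label{eq:theta}
\theta\ge\frac78,\qquad1-\theta\delta\le\frac98m,\qquad\frac{1-\theta\delta^2}{1-\delta^2}\le1+\frac1{2n\zeta}\le\frac{49}{48}.
\end{equation}
A bar over a state quantity ($u,\Theta,C,\cE,\cF,\cK$) denotes its mean at index $N$.
A bar over a step quantity ($G,Q,D,A,R$) denotes its mean at index $N-1$.
For any deterministic sequence $(s_k)$ with $\E|s_N|<\infty$,
\begin{equation}\label{eq:shift}
\E s_{N-1}=\theta\,\E s_N+s_0/n .
\end{equation}
If $\bar G=\infty$, then $mg_k=\delta V_k-V_{k+1}+\xi^V_{k+1}$ forces $\bar\Theta=\infty$, and there is nothing to prove.
So assume $\bar G<\infty$.
Unrolling \eqref{eq:unit} and using Young's convolution inequality gives $\sum_k\theta^k\E\norm{Z_k}^2<\infty$.
The densities of $Z_k$ and $X_k$ are bounded uniformly in $k$.
Hence Section~\ref{sec:onestep} applies at every step, and all the means below converge absolutely.
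The initialization gives $C_0=\cK_0=\Theta_0=0$ and $Q_0=aG_0$.

\emph{Step 1: bounding the error by $\bar D$.}
Let $P\triangleq\bar D+\cF_0/n$.
Averaging Lemmas~\ref{lem:momentum} and~\ref{lem:position} with \eqref{eq:shift} gives
\[
\bar\cK\le\frac{2P}\zeta,\qquad\bar A\le\theta m\bar C-a\bar\cF+\bar R,\qquad m\bar C\le\delta\Big(\bar A+\bar R+\frac{a\cF_0}n\Big)+b(\bar D-\bar\cF).
\]
Moreover, $\bar A\ge-W_0^2/(2n)$ and $\bar R\le\theta m^2\bar\cK+a\bar D$.
Eliminating $\bar C$ yields
\[
(a+\theta b)\bar\cF\le(1-\theta\delta)\frac{W_0^2}{2n}+(2a+\theta b)\bar D+\frac{a\cF_0}n+2\theta m^2\bar\cK .
\]
Since $a+\theta b\ge\theta\zeta m\ge\theta m^2$, \eqref{eq:theta} gives $\bar\cF\le W_0^2/(n\zeta)+2P+2\bar\cK$. Therefore
\begin{equation}\label{eq:avg}
\bar\cE\le L\Big(\bar D+\frac{\cF_0}n\Big)+\frac{W_0^2}{n\zeta}.
\end{equation}

\emph{Step 2: bounding $\bar D$.}
Write $\bar D=\bar Q+w$, where $w\triangleq(\bar u-u_0)/n$.
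The inequality in Lemma~\ref{lem:energy}, together with \eqref{eq:shift} and $Q_0=aG_0$, gives
\[
\bar Q=\frac{aG_0}n+\theta\,\E Q_N\le a\bar G+\frac{\theta b}2\big(\bar G+\E G_N\big)-\theta\delta w\le\zeta m\bar G-\theta\delta w .
\]
Thus $\bar D-w_+\le\min\{\bar Q,\zeta m\bar G\}$.
The identity in Lemma~\ref{lem:energy} then gives
\[
(1-\theta\delta^2)\bar\Theta=2\delta\bar Q+r\bar G\ge\frac{1-\delta^2}\zeta(\bar D-w_+).
\]
By \eqref{eq:theta}, we conclude that
\begin{equation}\label{eq:Dbar}
\bar D\le w_++\zeta\min\big\{\tfrac{49}{48}\bar\Theta_+,\ m\bar G\big\}.
\end{equation}

\emph{Step 3: absorbing $w_+$.}
We may assume $\min U=U(0)=0$.
Then $U(x/2)\le U(x)/2$, so $\E_\pi\mathrm{e}^{U/2}\le2^d$.
The Donsker--Varadhan inequality gives $\E U(X_k)\le2\cF_k+2d\log2$, and therefore
\[
Lw_+\le\frac{L(2\bar\cE+2d)}n\le\frac{\bar\cE}2+\frac{2Ld}n .
\]
Insert this and \eqref{eq:Dbar} in \eqref{eq:avg}:
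\[
\bar\cE\le2L\zeta\min\big\{\tfrac{49}{48}\bar\Theta_+,\ m\bar G\big\}+\frac{2W_0^2}{n\zeta}+\frac{2L(\cF_0+2d)}n .
\]
The theorem follows from $\frac{49}{24}L\zeta\le13+5\zeta$, from $Lm\le6$, and from $\KL(\nu_n\|\pi)\le\bar\cE$, which holds by convexity of the divergence. \qed

\subsection{Configurational Temperature (Proof of the Bound in Theorem~\ref{thm:virial})}\label{sec:proof_virial}

Let $X_{-1},X_0,X_1$ be consecutive stationary positions, and keep the notation $T_0,u_0,S_0$.
By \eqref{eq:hb}, $g_0$ is square integrable and $X_0$ has a bounded density.
By stationarity, $\Ent(X_1\mid X_0)=\Ent(X_{-1}\mid X_0)$.
This common value $\chi$ is finite because of the Gaussian noise and the finite second moments.
Applying (F1) conditionally on $(X_0,\omega_0)$ gives $\chi\ge\delta^2\chi+(1-\delta^2)\Ent_{\ell^2}$.
Hence $\chi\ge\Ent_{\ell^2}$ and $\mathrm{I}(X_0;X_{\pm1})\le\Ent(X_0)-\Ent_{\ell^2}$.

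Apply Lemma~\ref{lem:eot} to $(X_{\pm1},T_0(X_0))$ with $\lambda=\ell^2$.
Since $X_{\pm1}$ and $X_0$ have the same law, we obtain
\[
2\,\E\inner{X_0-X_{\pm1}}{T_0(X_0)}\ge\ell^2(d-S_0).
\]
The recursion can be written as
\[
(X_0-X_1)+\delta(X_0-X_{-1})=\tfrac12(1+\delta)\ell^2g_0-\ell\sqrt{1-\delta^2}\,B_1 .
\]
Pairing it with $T_0(X_0)$ gives $\E\inner{\bar g(X_0)}{T_0(X_0)}\ge d-S_0$.
By convexity,
\[
\KL\big(\mathrm{Law}(X_0)\,\|\,\pi^X\big)=u_0-S_0\le\E\inner{\bar g(X_0)}{X_0-T_0(X_0)}-S_0\le\E\inner{X_0}{\bar g(X_0)}-d ,
\]
as claimed. \qed

\subsection{Sharpness}\label{sec:proof_sharp}

\begin{lemma}\label{lem:exist}
If $U$ is Lipschitz and the subgradients are exact, then each of the chains \eqref{eq:unit} and \eqref{eq:hb} has a unique stationary law, and this law lies in $\mathcal{P}_2$.
\end{lemma}
\begin{proof}
Below, $c_1,c_2,\dots$ are positive constants that depend on $U$ and the parameters.
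Consider \eqref{eq:unit} with $Y=X+V$.
A convex $U$ with $\mathrm{e}^{-U}$ integrable grows at least linearly, and $g$ is bounded. Hence
\[
\inner{g_0}{Y_0}\ge U(X_0)-U(0)+\inner{g_0}{V_0}\ge c_1\norm{Y_0}-c_2(1+\norm{V_0}).
\]
Expanding fourth powers gives
\begin{align*}
\E\big[\norm{Y_1}^4\mid Z_0\big]&\le\norm{Y_0}^4-4\zeta\norm{Y_0}^2\inner{g_0}{Y_0}+c_3(1+\norm{Y_0}^2),\\
\E\big[\norm{V_1}^4\mid Z_0\big]&\le\tfrac12(1+\delta)\norm{V_0}^4+c_4 .
\end{align*}
By Young's inequality, $\norm Y^4+\norm V^4$ has drift at most $c_5-c_6(\norm Y^3+\norm V^3)$.
The two-step transition density is bounded below on compact sets, so the chain is irreducible and aperiodic, and compact sets are small.
The $f$-norm ergodic theorem \cite[Thm.~14.0.1]{MT09} now gives a unique stationary law, with a finite third moment.

For \eqref{eq:hb}, take $V_k=X_k-X_{k-1}$ and $Y_k=X_k+\delta V_k/(1-\delta)$.
These obey recursions of the same form with other positive coefficients, and the argument is unchanged.
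\end{proof}

For $U(x)=M|x|$ on $\R$, the Laplace law maximizes entropy given $\E|X_0|$, which yields
\begin{equation}\label{eq:laplace}
\KL\big(\mathrm{Law}(X_0)\,\|\,\pi^X\big)\ge\E U(X_0)-1-\log\E U(X_0).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Existence and uniqueness follow from Lemma~\ref{lem:exist}.
The substitution of Section~\ref{sec:param} multiplies the slopes by a fixed constant, which does not affect the arguments below.

(i) Here $G=M^2$, so $\Theta\to\infty$ by \eqref{eq:stat}.
As in the proof of Theorem~\ref{thm:main}, $\cK\ge\frac12(\Theta-\log(1+\Theta))$, so $\liminf\cK/\Theta\ge1/2$.
This settles the case $\zeta\le2$.
If $\zeta>2$, then \eqref{eq:Y} and \eqref{eq:order} give
\[
\E U(X_0)=\E[g_0X_0]\ge1+\tfrac\zeta2G-\sqrt{G(1+\Theta)}\ge\big(\tfrac\zeta2-1\big)G\ge\big(\tfrac\zeta2-1\big)\Theta .
\]
By \eqref{eq:laplace}, $\liminf\cF/\Theta\ge\zeta/2-1$. Adding the two bounds proves (i).

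(ii) Almost surely $(g_0-1)(g_0+\epsilon)=0$, and $\E g_0=0$ by \eqref{eq:Y}.
Hence $\Theta\le G=\epsilon$.
Let $\mathrm{Hel}^2(p,p')\triangleq\int(\sqrt p-\sqrt{p'})^2$, which is at most $\KL(p\|p')$.
The triangle inequality, data processing and $\pi_hK=\pi_h$ give
\[
\mathrm{Hel}^2(\pi,\pi K)\le4\,\mathrm{Hel}^2(\pi_h,\pi)\le4\,\KL(\pi_h\,\|\,\pi).
\]
The density of $\pi$ is $\frac\epsilon{1+\epsilon}p_\epsilon$, where $p_\epsilon(x,v)\triangleq\mathrm{e}^{-\max\{x,-\epsilon x\}}\mathrm{N}(v;0,1)$.
Write $K_\epsilon$ for the kernel, and note that $p_0$ and $K_0$ are also well defined.
The density of $K_\epsilon(z,\cdot)$ is Gaussian, with mean an invertible linear function of $z$ plus a bounded term.
By dominated convergence, $p_\epsilon K_\epsilon\to p_0K_0$ pointwise, and $p_0K_0$ is smooth.
The function $p_0$ is continuous but not differentiable at $x=0$, so it differs from $p_0K_0$ on a nonempty open set.
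By Fatou's lemma,
\[
\liminf_{\epsilon\downarrow0}\epsilon^{-1}\mathrm{Hel}^2(\pi,\pi K)\ge\int\big(\sqrt{p_0}-\sqrt{p_0K_0}\big)^2>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:virial}]
Take $U(x)=M|x|$ on $\R$, for which Lemma~\ref{lem:exist} provides a stationary chain.
The right-hand side of the bound equals $\E U(X_0)-1$.
It diverges as $M\to\infty$, because $\E|X_0|\ge\ell\sqrt{1-\delta^2}\,\E|B_1|$.
By \eqref{eq:laplace}, the ratio of the two sides tends to one.
\end{proof}

\end{document}
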